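# Valid Inequalities for Shortest-Path Routing: Approximate Separation in Polynomial Time and Lower Bounds for Linear Formulations

Claude

*Autonomous unpublished manuscript*

**Keywords:** IP networks, OSPF/ECMP routing, separation, extended formulations

## Abstract

The routing configurations that link weights can induce are described by a family of valid inequalities, each stating that a sum of non-negative terms is at least 1. Tomaszewski et al. separate these inequalities by solving mixed-integer programs. We give a polynomial-time procedure, based on linear programming, for any directed network with link set $\mathcal E$. It returns an inequality of the family whose left-hand side, at the given fractional point, is at most $|\mathcal E|+2$ times the smallest possible.

We then prove two lower bounds, both on acyclic networks. First, a compact formulation cannot replace the procedure. For some constant $c>0$ and infinitely many networks, every linear formulation that contains all admissible routings and has at most $2^{|\mathcal E|^c}$ inequalities contains a point at which some left-hand side is below $2^{-|\mathcal E|^c}$. Second, unless P = NP, the factor $|\mathcal E|+2$ cannot be reduced to $|\mathcal E|^{1-\varepsilon}$ for any $\varepsilon>0$.

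## 1 Introduction

An operator of an OSPF or IS-IS network controls traffic indirectly. The operator sets link weights, and the routers forward packets along the resulting shortest paths. An exact traffic engineering method must therefore describe the routing configurations that some weight system induces. The direct description uses "big M" constraints, whose linear relaxation is weak.

Tomaszewski, Pióro, Dzida, Mycek and Zagożdżon [1] strengthen this description with inequalities that forbid conflicting routing decisions. Their main results, Propositions 4.4 and 4.5 of [1], obtain a cut for a fractional point by solving a MIP. They also propose a linear relaxation of the MIP, without a guarantee, and polynomial procedures for three special types of cuts. They leave open how efficiently the whole family can be used, and whether the admissible routings have an efficient representation stronger than big M.

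Special classes of conflicts were studied further by Broström and Holmberg [2] and by Call [3]. For unique shortest paths, Bley used conflict inequalities in an exact algorithm [4]. He also proved that the smallest conflict in a path system $\mathcal S$ is NP-hard to approximate within a factor of order $\log|\mathcal S|$ [5]. We know of no stronger published bound for that problem.

This paper gives three results on the whole family.

* **Separation (Proposition 4.1).** Polynomially many linear programs find a cut whose left-hand side is within a factor $|\mathcal E|+2$ of the minimum. A point that this procedure does not cut off satisfies every inequality of the family with right-hand side $1/(|\mathcal E|+2)$.
* **Formulations (Proposition 6.3).** On an infinite family of networks, no formulation of size at most $2^{|\mathcal E|^c}$ that contains all admissible routings enforces even the right-hand side $2^{-|\mathcal E|^c}$. This needs no complexity assumption and allows arbitrary auxiliary variables and coefficients.
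* **Optimality of the factor (Proposition 7.2).** A factor $|\mathcal E|^{1-\varepsilon}$ is NP-hard to achieve. The same construction raises Bley's bound to $|\mathcal S|^{1-\varepsilon}$.

We state the problem in Section 2, characterize conflicts in Section 3, and present the procedure in Section 4. Section 5 encodes circuits in networks with three relevant destinations. Sections 6 and 7 derive the lower bounds from this encoding.

## 2 Routing problem formulation

We use the model of [1]. The network is a loopless directed graph $G=(\mathcal V,\mathcal E)$ with $\mathcal E\neq\emptyset$, and link $e$ leads from $a(e)$ to $b(e)$. For weights $w_e$ and potentials $r_{sv}$ put
$$\rho_{ev}=r_{b(e)v}+w_e-r_{a(e)v}.$$
A binary vector $u=(u_{ev}:e\in\mathcal E,\ v\in\mathcal V)$ is *admissible* if some $w,r$ satisfy
$$w\ge1,\quad r\ge0,\quad r_{vv}=0,\qquad \rho_{ev}=0\ \text{ if }u_{ev}=1,\qquad \rho_{ev}\ge1\ \text{ if }u_{ev}=0. \tag{1}$$
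These are the routing constraints of [1], with $M$ large enough to exclude nothing. By scaling, $\rho_{ev}>0$ suffices in the last condition. The set of admissible vectors is denoted by $\mathcal U$.

For disjoint $I^1,I^0\subseteq\mathcal E\times\mathcal V$ consider the inequality
$$S(I^1,I^0;u)=\sum_{(e,v)\in I^1}(1-u_{ev})+\sum_{(e,v)\in I^0}u_{ev}\ \ge\ 1. \tag{2}$$
We call $(I^1,I^0)$ a *conflict* if (2) is valid for $\mathcal U$. For $u\in[0,1]^{\mathcal E\times\mathcal V}$, let $\sigma(u)$ be the minimum of $S(I^1,I^0;u)$ over all conflicts.

The pair $(\{(e,a(e))\},\emptyset)$ is always a conflict, which we call *trivial*. Hence $\sigma(u)\le1$, with equality exactly when $u$ satisfies all valid inequalities (2). Every cut produced by Propositions 4.4 and 4.5 of [1] comes from a conflict, so its left-hand side is at least $\sigma(u)$.

## 3 Routing feasibility

We need the dual feasibility test of [1] in a form that uses cycles. For each destination $v$, let $D_v$ be the directed multigraph on $\mathcal V$ with the following arcs:

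* for each link $e$, a *forward* arc from $a(e)$ to $b(e)$ of length $w_e$;
* for each link $e$, a *backward* arc from $b(e)$ to $a(e)$ of length $-w_e$;
* for each $s\ne v$, an *auxiliary* arc from $v$ to $s$ of length 0.

The *slack* of an arc from $x$ to $y$ is its length plus $r_{yv}-r_{xv}$. When $r_{vv}=0$, the three kinds of arcs have slacks $\rho_{ev}$, $-\rho_{ev}$ and $r_{sv}$.

Let $W$ be a closed walk in some $D_v$. Define $\chi_e(W)$ as the number of forward traversals of $e$ minus the number of backward traversals. The slacks along $W$ then sum to $\chi(W)\cdot w$. Let $B(W)$ be the set of pairs $(e,v)$ whose backward arc occurs in $W$.

For $J\subseteq\mathcal E\times\mathcal V$ with $|J|\le1$, let $\nu_J(W)$ count the traversals of the forward arc of the pair in $J$. This count is 0 if $J$ is empty or concerns another destination. A *$J$-certificate* is a finite family of closed walks with multipliers $\lambda_W>0$ such that
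$$\sum_W\lambda_W\chi(W)\le0,\qquad \sum_W\lambda_W\bigl(\nu_J(W)-\mathbf 1\cdot\chi(W)\bigr)=1. \tag{3}$$

**Lemma 3.1.**
(a) *Given a $J$-certificate, no $u\in\mathcal U$ equals 1 on $\bigcup_WB(W)$ and 0 on $J$.*
(b) *For every conflict $(I^1,I^0)$ there are $J\subseteq I^0$ with $|J|\le1$ and a $J$-certificate that consists of simple cycles $W$ with $B(W)\subseteq I^1$.*

*Proof.* (a) Suppose such a vector $u$ exists, and take $w,r$ from (1). All arcs of the walks have non-negative slack, and the forward arc of $J$ has slack at least 1. Thus
$$\sum\lambda_W\nu_J(W)\le\sum\lambda_W\chi(W)\cdot w\le\sum\lambda_W\chi(W)\cdot\mathbf 1,$$
where the second step uses $w\ge1$ and the first part of (3). This contradicts the second part.

(b) For each $J\subseteq I^0$ with $|J|\le1$, consider the following system in $w$ and free variables $r$. We require $w\ge1$. We require non-negative slack on all forward arcs, all auxiliary arcs and the backward arcs of $I^1$. On the forward arc of $J$ we require slack at least 1.

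Suppose all these systems are feasible. Add their solutions and shift the potentials so that $r_{vv}=0$. Then $r\ge0$ and $\rho\ge0$, with $\rho$ zero on $I^1$ and positive on $I^0$. The zero pattern of $\rho$ is an admissible vector violating (2), a contradiction.

So one system is infeasible. Farkas' lemma gives multipliers $\psi\ge0$ on its arcs and $\theta\ge0$ on the constraints $w\ge1$. The coefficients of $r$ cancel, so $\psi$ is a circulation in each $D_v$. Decompose it into simple cycles with multipliers $\lambda_W$. The coefficients of $w$ cancel, so $\theta=-\sum\lambda_W\chi(W)$. The combined right-hand side $\mathbf 1\cdot\theta+\sum\lambda_W\nu_J(W)$ is positive, and scaling it to 1 gives (3). □

## 4 Separation of valid inequalities

System (3) has $|\mathcal E|+1$ rows, regardless of the number of destinations. A basic solution therefore uses few walks, and it is enough to make each of them cheap. We do this with the rounding technique for constrained shortest paths [6].

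**Proposition 4.1.** *There is a deterministic polynomial-time algorithm that, given $G$ and a rational $u\in[0,1]^{\mathcal E\times\mathcal V}$, returns a conflict $(I^1,I^0)$ with $|I^0|\le1$ and*
$$S(I^1,I^0;u)\le(|\mathcal E|+2)\,\sigma(u).$$
*In particular, it separates $u$ whenever $\sigma(u)<1/(|\mathcal E|+2)$.*

*Proof.* Give the backward arc of $(e,v)$ the *price* $1-u_{ev}$, and give all other arcs price 0. Put $\eta=1/(3|\mathcal E|+3)$ and $L=|\mathcal V|/\eta$.

The *budgets* are 0 and the numbers $p_0(1+\eta)^j$, $j=0,1,\dots$, up to the first one that is at least 1. Here $p_0$ is the smallest positive price; if there is none, 0 is the only budget. The number of budgets and their encoding lengths are polynomial in the input length.

For a budget $\beta>0$, round each price $p$ to $\lfloor Lp/\beta\rfloor$. For $\beta=0$, round positive prices to $L+1$ and keep zero prices. Call a closed walk *cheap* if it has at most $|\mathcal V|$ arcs and total rounded price at most $L$. Every simple cycle of price at most $\beta$ is cheap. Every cheap walk has price at most $\beta(L+|\mathcal V|)/L=(1+\eta)\beta$.

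For fixed $\beta$ and $J$, a $J$-certificate of cheap walks can be sought by a linear program of polynomial size. For each destination $v$ and starting node $s$, form an acyclic network with states $(x,j,\ell)$, where $x\in\mathcal V$, $0\le j\le|\mathcal V|$ and $0\le\ell\le L$. An arc of $D_v$ from $x$ to $y$ with rounded price $p$ joins $(x,j,\ell)$ to $(y,j+1,\ell+p)$ whenever both states exist. The cheap closed walks starting at $s$ are the paths from $(s,0,0)$ to the states $(s,j,\ell)$ with $j\ge1$. Take non-negative flows from these sources to these sinks as variables. Conditions (3) are linear in the arc flows.

If the program is feasible, decompose its solution into polynomially many paths. Then compute a basic solution of (3) on the corresponding walks. It uses at most $|\mathcal E|+1$ of them. Let $I$ be the union of their sets $B(W)$, and record the candidate $(I,J)$. Its value is at most
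$$(|\mathcal E|+1)(1+\eta)\beta+\sum_{(e,v)\in J}u_{ev}. \tag{4}$$
If $I\cap J=\emptyset$, the candidate is a conflict by Lemma 3.1(a). Otherwise its value is at least 1, and replacing it by a trivial conflict does not increase the value. The algorithm tries all $\beta$ and $J$ and returns the best candidate.

Now let $(I^1,I^0)$ attain $\sigma(u)$, and put $p^*=\sum_{I^1}(1-u_{ev})\le1$. Some budget satisfies $p^*\le\beta\le(1+\eta)p^*$. The cycles of Lemma 3.1(b) have price at most $p^*$, so the program for this $\beta$ and some $J\subseteq I^0$ is feasible. Since $(|\mathcal E|+1)(1+\eta)^2\le|\mathcal E|+2$, the bound (4) is at most $(|\mathcal E|+2)\sigma(u)$. □

## 5 Circuits as routing conflicts

A *monotone circuit* $C$ consists of inputs and of AND and OR gates with two predecessors each. Its number of nodes is $|C|$. We write $C(Z)$ for its output when exactly the inputs in $Z$ are true.

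A *witness* is a set of circuit nodes that contains the output, both predecessors of each of its AND gates, and a predecessor of each of its OR gates. Thus $C(Z)=1$ exactly when some witness has all its inputs in $Z$.

We build a network $G_C$ with three sinks $t_1,t_2,t_3$, indexed modulo 3. Each *middle node* $x$ has a link to every sink. Put
$$A_i(x)=w_{xt_i}-w_{xt_{i+1}}.$$
These three numbers sum to zero, and any triple with sum zero is realized by weights at least 1.

A *comparator* $[x<_iy]$ is a new node $s$ with links $sx$, $sy$ and $st_{i+2}$. Its two *routes* are $s\to x\to t_i$ and $s\to y\to t_{i+1}$. We identify a route to $t$ with the two pairs $(e,t)$ given by its links.

The middle nodes are a node $o$, the nodes of $C$, and two further nodes $g',g''$ for each AND gate $g$. The comparators are as follows.

* For an input $g$: $[g<_1o]$.
* For $g=h_1\vee h_2$: $[g<_1h_1]$ and $[g<_1h_2]$.
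* For $g=h_1\wedge h_2$: $[g'<_1h_1]$, $[g'<_2g]$, $[g'<_3o]$, $[g''<_1h_2]$, $[g''<_2o]$ and $[g''<_3g]$.
* A *final* comparator $[o<_1g_{\rm out}]$, where $g_{\rm out}$ is the output of $C$.

The network is acyclic and $|C|\le|\mathcal E|\le33|C|$. Let $J_0=\{(sg_{\rm out},t_1)\}$, where $s$ is the node of the final comparator.

**Lemma 5.1.** *Let $P$ be a witness. Let $I$ consist of the routes of the final comparator and of the comparators belonging to nodes of $P$. Then $(I,J_0)$ is a conflict.*

*Proof.* Suppose $u\in\mathcal U$ equals 1 on $I$ and 0 on $J_0$. For each comparator $[x<_iy]$ concerned, (1) gives
$$w_{sx}+w_{xt_i}\le w_{sy}+w_{yt_i},\qquad w_{sy}+w_{yt_{i+1}}\le w_{sx}+w_{xt_{i+1}}.$$
Adding these yields $A_i(x)\le A_i(y)$. For the final comparator the inequality is strict.

Put $\xi_g=A_1(g)-A_1(o)$. Inputs in $P$ satisfy $\xi_g\le0$, and OR gates in $P$ satisfy $\xi_g\le\min(\xi_{h_1},\xi_{h_2})$. For an AND gate in $P$, adding the comparisons in groups of three gives
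$$0\le A_1(h_1)+A_2(g)+A_3(o),\qquad 0\le A_1(h_2)+A_2(o)+A_3(g). \tag{5}$$
The sum of these two inequalities is $\xi_g\le\xi_{h_1}+\xi_{h_2}$. By induction $\xi_g\le0$ throughout $P$. This contradicts the strict inequality $\xi_{g_{\rm out}}>0$. □

For a set $Z$ of inputs, define a binary vector $u^Z$ as follows. The node $s$ of $[x<_iy]$ uses $sx$ for destination $t_i$, $sy$ for $t_{i+1}$, and the direct link for $t_{i+2}$. The exception is the comparator of an input outside $Z$, which uses $sy$ for $t_1$ too. Every other node–destination pair is joined by at most one path, and $u^Z$ selects its first link. All remaining entries are 0.

**Lemma 5.2.** *If $C(Z)=0$, then $u^Z$ is the routing of a weight system with unique shortest paths, and $u^Z\in\mathcal U$.*

*Proof.* Number the nodes of $C$ topologically. If $g$ has number $j$, let $\xi_g=-3^{j-|C|-1}$ when $g$ is true under $Z$, and $\xi_g=1-3^{j-|C|-1}$ when it is false. Then $\xi_g<0$ for $g\in Z$, and $\xi_{g_{\rm out}}>0$. Also $\xi_g<\min(\xi_{h_1},\xi_{h_2})$ at OR gates and $\xi_g<\xi_{h_1}+\xi_{h_2}$ at AND gates.

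Set $A(o)=0$ and $A_1(g)=\xi_g$. At an AND gate choose $A_2(g)$ in the non-empty interval $(-\xi_{h_1},\,\xi_{h_2}-\xi_g)$; at other circuit nodes choose it arbitrarily. Both sums in (5) are then positive. Obtain $A(g')$ by subtracting a third of the first sum from each of its three terms. Obtain $A(g'')$ in the same way from the second sum.

Now $A_i(x)<A_i(y)$ holds for every comparator $[x<_iy]$, except possibly those of inputs outside $Z$. For each non-exceptional comparator we can therefore choose $w_{sx},w_{sy}\ge1$ with
$$w_{yt_{i+1}}-w_{xt_{i+1}}<w_{sx}-w_{sy}<w_{yt_i}-w_{xt_i}.$$
For the exceptional ones take $w_{sy}=1$ and $w_{sx}$ sufficiently large. Give each direct link $st_{i+2}$ weight 1. The shortest paths are then unique and agree with $u^Z$.

Let $r_{sv}$ be the distance from $s$ to $v$ when it is finite, and a large common constant otherwise. After scaling, (1) holds. □

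For a set $X$ of inputs, let $I_X$ consist of all routes except those of the comparators of inputs outside $X$. If $C(X)=1$, then $(I_X,J_0)$ is a conflict by Lemma 5.1. For all $X$ and $Z$, the definitions give
$$S(I_X,J_0;u^Z)=|X\setminus Z|. \tag{6}$$

## 6 Compact formulations

A *formulation* is a polyhedron $Q$ with $\mathcal U\subseteq Q\subseteq[0,1]^{\mathcal E\times\mathcal V}$, given as the projection of a system of linear equations and inequalities. Its *size* is the number of inequalities. The linear relaxation of the big M routing constraints is one example.

We use the factorization method of Yannakakis [7]. Matrices such as (6) were related to monotone computation by Hrubeš [8] and by Göös, Jain and Watson [9]. Small monotone *formulas* yield small formulations [10], so we need a circuit that reuses its gates.

We obtain it from the sink-of-DAG system. Göös et al. [11] proved that low-degree Sherali–Adams refutations of this system need exponentially large coefficients. The next lemma is an explicit dual form of that phenomenon, and it uses their idea of alternating disjoint paths with merges.

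Fix $k\ge2$ and put $n=15k^2$. Take a *root* cell followed by $k$ blocks. Each block has $k+1$ layers, numbered $0,\dots,k$, of $n$ cells each. A cell $p$ has a value $z_p\in\{0,\dots,n\}$ and is *active* if $z_p\ne0$. An active cell outside the very last layer *points to* cell number $z_p$ of the next layer. The constraints are:

1. the root is active;
2. if $p$ points to $p'$, then $p'$ is active (one constraint for each pair in consecutive layers, with the root preceding the first layer);
3. each cell of the very last layer is inactive.

Let $\operatorname{viol}(z)$ be the number of violated constraints. It is always at least 1.

**Lemma 6.1.** *One can assign a probability distribution on the values of every set of at most $k$ cells so that the distributions agree on intersections and the violation probabilities of all constraints sum to at most $7k\,2^{-k}$.*

*Proof.* For $s=(s_1,\dots,s_k)\in\{k,\dots,n\}^k$, define a distribution $\mu_s$ on complete assignments by the following uniform choices.

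* Each layer of block $\ell$ independently receives $s_\ell$ active cells.
* Between consecutive layers of a block, the pointers form a bijection of the active cells.
* One active cell is chosen in layer 0 of each block. All active cells of the preceding layer, or the root, point to it.

The root is active, and active cells of the very last layer have value 1.

Let $T$ be an assignment to at most $k$ cells. It *reveals* a cell as active if it gives the cell a non-zero value or points to it. It reveals a cell as inactive if it gives it value 0. We call $T$ *impossible* in any of these cases:

* the root is inactive, or some cell is revealed as both active and inactive;
* two pointers inside a block have the same target;
* two pointers entering the same block have different targets;
* a value in the very last layer exceeds 1.

For impossible $T$ we have $\mu_s(T)=0$. For all other $T$,
$$\mu_s(T)=\prod_{\ell=1}^kf_\ell(s_\ell),\qquad f_\ell(x)=\prod_{j=0}^k\frac{(x)_{\alpha_j}\,(n-x)_{\beta_j}}{(x)_{\gamma_j}\,(n)_{\alpha_j+\beta_j}}. \tag{7}$$
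Here $(x)_i$ is the falling factorial. The numbers $\alpha_j,\beta_j,\gamma_j\le k$ count the cells of layer $j$ of block $\ell$ that are revealed as active, revealed as inactive, and pointed to, respectively.

Since $\gamma_j\le\alpha_j$, each $f_\ell$ is a polynomial. Its degree is at most $k$, because each linear factor corresponds to a different cell of $T$. Use (7), and the value 0 for impossible $T$, to define $\mu_s(T)$ for all real $s$. The normalization and marginalization identities hold on a grid with more than $k$ values in each coordinate. Hence they hold identically in $s$.

Put $R=7k$. Let $s^{(\ell)}$ have its first $\ell$ entries equal to $R$ and the others equal to 0. Define
$$\mu=\frac1\Omega\sum_{\ell=0}^k2^{-\ell}\mu_{s^{(\ell)}},\qquad \Omega=\sum_{\ell=0}^k2^{-\ell}\ge1.$$
The same identities hold for $\mu$. We show that $\mu(T)\ge0$ for every $T$ that is not impossible.

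Always $f_\ell(R)>0$. In a block with no revealed active cell, $f_\ell(0)=1$. So the claim is clear if no block has a revealed active cell. Otherwise let $h$ be the last block that has one. The summands with $\ell\ge h$ are non-negative.

A layer with $\alpha_j>0$ and $\gamma_j=0$ contributes the factor $x$ to its polynomial. Suppose that $h\ge2$ and that both $f_h(0)$ and $f_{h-1}(0)$ are non-zero. In these two blocks, every layer with a revealed active cell then receives a pointer of $T$. Going backwards from block $h$, we find a cell of $T$ in each of the $k+1$ layers of block $h-1$. This is too many. Hence all summands with $\ell\le h-2$ vanish.

The summands with $\ell=h-1$ and $\ell=h$ add up to a positive multiple of $f_h(0)+f_h(R)/2$. Suppose $f_h(0)<0$. Then $f_h$ has at least one factor $x-i$, and all such factors have $1\le i<k$. For each of them, $i/(R-i)\le1/6$. There are at most $k$ other factors, of the form $n-x-i$ with $0\le i<k$. For each of them, $(n-i)/(n-R-i)\le1+1/k$. Therefore
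$$|f_h(0)|\le\tfrac16(1+1/k)^kf_h(R)\le\tfrac12f_h(R),$$
and $\mu(T)\ge0$ follows.

Assignments violating constraints 1 or 2 are impossible. For a single active cell of the very last layer, only the summand $\ell=k$ is non-zero, and the probability is at most $2^{-k}R/n$. Summing over the $n$ cells completes the proof. □

Now let $k=2d$. Let $N$ be the number of cells, and put
$$q=n+1,\qquad \Lambda=Nq,\qquad m=\Lambda^{28}.$$
View assignments as elements of $\mathbb Z_q^N$. For a character $\omega$ of this group, let $|\omega|$ be the number of cells on which it depends. When $|\omega|\le k$, let $\mu[\omega]$ be its expectation under Lemma 6.1. Define the real-valued function
$$\Psi=\sum_{|\omega|\le k}\mu[\omega]\,\overline\omega .$$
It has at most $\Lambda^{2d}$ terms, so $|\Psi|\le\Lambda^{2d}$.

If $f$ depends on at most $k$ cells, Fourier expansion shows that $\mathbb E[\Psi f]$, for uniform $z$, equals the expectation of $f$ under Lemma 6.1. In particular,
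$$\mathbb E[\Psi]=1,\qquad \mathbb E[\Psi\cdot\operatorname{viol}]\le14d\,4^{-d}. \tag{8}$$

For $x\in\{1,\dots,m\}^N$ and $y\in\mathbb Z_q^{N\times m}$, define $z(x,y)_p=y_{p,x_p}$. If $x$ and $y$ are uniform and independent, then $z(x,y)$ is uniform. The following lemma uses the rectangle decomposition method of [12, 13, 14]. We prove it in full because we need an exponentially small error.

**Lemma 6.2.** *For all sets $\mathcal X$ and $\mathcal Y$,*
$$\mathbb E\bigl[\mathbf 1_{\mathcal X}(x)\,\mathbf 1_{\mathcal Y}(y)\,\Psi(z(x,y))\bigr]\ge-3\Lambda^{-d}.$$

*Proof.* We first partition $\mathcal X$. While the remaining set has more than $m^{N-d/2}$ elements, choose an inclusion-maximal set $F$ of cells such that at least a fraction $m^{-|F|/2}$ of these elements agree on $F$. The empty set qualifies. Remove the agreeing elements as a part $\mathcal X'$.

From $m^{N-|F|}\ge|\mathcal X'|>m^{N-d/2-|F|/2}$ we get $|F|<d$. By maximality, for every $F'$ disjoint from $F$ and every value $\bar x$,
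$$\Pr_{x\in\mathcal X'}[x_{F'}=\bar x]\le m^{-|F'|/2}. \tag{9}$$
The final remainder has measure at most $m^{-d/2}\le\Lambda^{-3d}$. Its contribution is at least $-\Lambda^{-d}$.

For each part $\mathcal X'$, split $\mathcal Y$ into at most $q^d$ classes according to the value of $z(x,y)_F$, which does not depend on $x\in\mathcal X'$. Put $\tau=\Lambda^2$, so that $2^{-2\tau}\le\Lambda^{-4d}$. Over all parts together, the classes of measure below $2^{-2\tau}$ contribute at least $-\Lambda^{2d}q^d\Lambda^{-4d}\ge-\Lambda^{-d}$.

Consider any other class $\mathcal Y'$, with $z_F=\bar z$. It suffices to show that the average of $\Psi$ over $\mathcal X'\times\mathcal Y'$ is at least $-\Lambda^{-d}$.

Let $\omega$ be a character depending on $j\ge1$ cells, all outside $F$. Put $\phi(y)=\mathbb E_{x\in\mathcal X'}\,\omega(z(x,y))$. Expand $\mathbb E_y|\phi|^{2\tau}$ using independent samples $x^1,\dots,x^{2\tau}$ from $\mathcal X'$. The expectation over uniform $y$ vanishes if, at one of the $j$ cells, some value occurs exactly once among the samples. Otherwise at least $\tau j$ of the $2\tau j$ entries repeat an entry of an earlier sample at the same cell.

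There are at most $(2\tau)^{2\tau j}$ patterns of repetition. Exposing the samples in order and using (9), each such pattern has probability at most $m^{-\tau j/2}$. Hölder's inequality now gives
$$\bigl|\mathbb E_{y\in\mathcal Y'}\phi(y)\bigr|\le\bigl(2^{2\tau}\,\mathbb E_y|\phi|^{2\tau}\bigr)^{1/(2\tau)}\le2(2\tau m^{-1/4})^j\le\Lambda^{-4j}.$$

Consequently, on $\mathcal X'\times\mathcal Y'$ the vector $z(x,y)$ has density
$$q^{|F|}\,\mathbf 1[z_F=\bar z]\sum_\omega c_\omega\,\omega(z)$$
with respect to the uniform distribution. The sum is over characters supported outside $F$, with $c_1=1$ and $|c_\omega|\le\Lambda^{-4|\omega|}$. At most $\Lambda^j$ characters have $|\omega|=j$, so
$$\sum_{\omega\ne1}|c_\omega|\le1,\qquad\sum_{|\omega|>d}|c_\omega|\le\Lambda^{-3d}.$$

For $|\omega|\le d$, the function $\mathbf 1[z_F=\bar z]\,\omega$ depends on at most $k$ cells. Its expectation under Lemma 6.1 has modulus at most $\mu(z_F=\bar z)$. Thus the terms with $|\omega|\le d$ make a non-negative total contribution to the average of $\Psi$. The other terms contribute at least $-\Lambda^{2d}\Lambda^{-3d}=-\Lambda^{-d}$. □

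**Proposition 6.3.** *There are a constant $c>0$ and an infinite family of acyclic networks with the following property. Every formulation $Q$ of size at most $2^{|\mathcal E|^c}$ contains a point $u$ with*
$$\sigma(u)<2^{-|\mathcal E|^c}.$$
*A conflict attaining this bound can be chosen to involve only three destinations.*

*Proof.* We construct a circuit in the manner of Raz and McKenzie [15]. It has one input for every constraint and every choice of positions in $\{1,\dots,m\}$ for the one or two cells of that constraint. Denote the inputs for constraints 1, 2 and 3 by $\mathrm{start}(i)$, $\mathrm{step}(p,i,p',i')$ and $\mathrm{end}(p,i)$.

In the very last layer put $g(p,i)=\mathrm{end}(p,i)$. Elsewhere put
$$g(p,i)=\bigwedge_{p'\text{ in the next layer}}\ \bigvee_{i'}\bigl(\mathrm{step}(p,i,p',i')\wedge g(p',i')\bigr).$$
The output is $\bigvee_i(\mathrm{start}(i)\wedge g(\mathrm{root},i))$. With binary gates, this circuit $C$ has size polynomial in $d$. Hence $G_C$ satisfies $|\mathcal E|^c\le d$ for an absolute constant $c>0$.

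Let $X_x$ be the set of inputs whose positions agree with $x$. Backward induction on the layers shows that $X_x$ makes every $g(p,x_p)$ true. So $C(X_x)=1$.

Let $Z_y$ be the set of inputs whose constraint is satisfied by the entries of $y$ at the indicated positions. Under $Z_y$, backward induction shows that $g(p,i)=1$ implies $y_{p,i}=0$: a non-zero value would point to some $p'$, and the corresponding disjunction would fail. So $C(Z_y)=0$, and $u^{Z_y}\in Q$ by Lemma 5.2. By (6),
$$S(I_{X_x},J_0;u^{Z_y})=\operatorname{viol}(z(x,y))\le\Lambda .$$

Suppose $Q$ has size $\kappa\le2^d$ and $S(I_{X_x},J_0;u)\ge2^{-d}$ on $Q$ for every $x$. By LP duality, and modulo the equations, each function $S-2^{-d}$ is a non-negative constant plus a non-negative combination of the $\kappa$ slacks. Evaluating at a lift of $u^{Z_y}$ gives
$$\operatorname{viol}(z(x,y))-2^{-d}=\sum_{i=0}^{\kappa}a_i(x)b_i(y),\qquad a_i,b_i\ge0.$$
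Each product is at most $\Lambda$, so we may rescale to have $a_i\le1$ and $b_i\le\Lambda$. Then
$$a_i(x)b_i(y)=\int_0^1\!\!\int_0^\Lambda\mathbf 1[a_i(x)>\alpha]\,\mathbf 1[b_i(y)>\beta]\,d\beta\,d\alpha .$$
Multiply the factorization by $\Psi(z(x,y))$ and take expectations. Lemma 6.2 and (8) yield
$$14d\,4^{-d}-2^{-d}\ge-3(2^d+1)\Lambda^{1-d}.$$
Since $\Lambda\ge8$, this is false for large $d$. Thus some $u\in Q$ has $S(I_{X_x},J_0;u)<2^{-d}\le2^{-|\mathcal E|^c}$ for some $x$. □

The proof uses only the vectors $u^{Z_y}$. The conclusion therefore also holds for polyhedra that are required to contain only the routings with unique shortest paths.

## 7 Optimality of the separation factor

We need an auxiliary gap construction for circuits. It combines expanders, in the spirit of Umans' disperser reductions [16], with Marx's conjunction over a perfect hash family [17].

We use the following case of the theorem of Guruswami, Umans and Vadhan [18]. For fixed $\alpha>0$ and $2\le K'\le2^n$ there is a polynomial-time computable map
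$$\Gamma:\{0,\dots,2^n-1\}\times\{1,\dots,D\}\to\{1,\dots,M_0\},$$
with $D=O((n\log K')^{1+1/\alpha})$ and $M_0\le D^2K'^{\,1+\alpha}$, such that any $K'$ integers have together at least $DK'/2$ images. Write $\Gamma(x)$ for the set of images of $x$.

**Lemma 7.1.** *For every fixed $\varepsilon\in(0,1)$, a 3-CNF formula $\Phi$ can be transformed in polynomial time into a monotone circuit $C$ and an integer $K\ge|C|^{1-\varepsilon}$ such that:*

* *$C$ is true when all its inputs are true;*
* *if $\Phi$ is satisfiable, $C$ has a witness with at most $|C|^\varepsilon$ nodes;*
* *otherwise $C(Z)=0$ whenever $|Z|<K$.*

*Proof.* Pad $\Phi$ so that its number $n$ of variables is large and at least its number of clauses. Identify assignments with $n$-bit integers. Take $\alpha=\varepsilon/4$, $K_0=n^b$ and $K'=2K_0$. Choose the constant $b$ so that $nD\le K_0^\alpha$. Then $K_0\le M_0\le K_0^{1+3\alpha}$.

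The base circuit has inputs $\zeta_1,\dots,\zeta_{M_0}$. If $|Z|<K_0$, the list $\mathcal L=\{x:\Gamma(x)\subseteq Z\}$ has fewer than $2K_0$ members. There are fewer than $2K_0^2$ pairs in $\mathcal L$, and each difference has fewer than $n$ prime divisors. So one of the first $2nK_0^2$ primes is *good*: it gives distinct residues to the members of $\mathcal L$.

A *register* has $2n$ wires, one for each bit position and bit value. It *holds* $x$ if the $n$ wires describing $x$ are true. It is *exact* for $x$ if only those wires are true, and *empty* if no wire is true. By pushing negations to the inputs, any polynomial-time predicate of $x$ has a polynomial-size monotone circuit on the wires that is correct on exact registers. Thus
$$\mathrm{test}=\bigwedge_{\delta\le D}\ \bigvee_{j\le M_0}\bigl([\Gamma(x,\delta)=j]\wedge\zeta_j\bigr)$$
decides $x\in\mathcal L$ on an exact register. By monotonicity, it is true on any register holding a member of $\mathcal L$.

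For each of the above primes $p$, each level $i=0,\dots,n$ and each residue $a$ modulo $p$, build a register $R(p,i,a)$. At level 0, the register with $a=0$ is exact for 0 and the others are empty.

For $i<n$ and $\gamma\in\{0,1\}$, form a copy of $R(p,i,a)$ with bit $i$ set to $\gamma$. That is, wire $(i,\gamma)$ receives the old wire $(i,0)$, and wire $(i,1-\gamma)$ is false. Conjoin every wire of the copy with its test. Define $R(p,i+1,a')$ as the wire-wise OR of the resulting copies with $a+\gamma2^i\equiv a'\pmod p$.

The output of the base circuit $C_0$ is
$$\Bigl(\bigwedge_p\bigvee_a\Phi(R(p,n,a))\Bigr)\vee\bigwedge_j\zeta_j,$$
where the literals of $\Phi$ are replaced by the corresponding wires.

If $x$ satisfies $\Phi$, take $Z=\bigcup_{i=1}^n\Gamma(x\bmod2^i)$, so $|Z|\le nD$. By induction, for all $p$ and $i$, the register with the appropriate residue holds $x\bmod2^i$. Hence $C_0(Z)=1$.

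If $\Phi$ is unsatisfiable and $|Z|<K_0$, take a good prime $p$. By induction, each $R(p,i,a)$ with $i\ge1$ is empty or exact for some $x\in\mathcal L$ with $x<2^i$ and $x\equiv a$. Indeed, all non-empty copies entering a register describe members of $\mathcal L$ with the same residue, so they coincide. The conjunct for $p$ is therefore false, and $C_0(Z)=0$.

The function computed by $C_0$ is not constant, so constant wires can be eliminated. We have $|C_0|\le K_0^B$ for a constant $B$.

Finally, let $h=\lceil B/\alpha\rceil$. Form a tree of $h$ levels of copies of $C_0$, by repeatedly replacing every input with a separate copy. Call the result $C$, and put $K=K_0^h$. Then
$$K\le|C|\le|C_0|M_0^h\le K^{1+4\alpha}.$$
If $\Phi$ is unsatisfiable, making $C$ true requires at least $K_0^h$ inputs. If it is satisfiable, $C$ has a witness with at most $|C_0|(nD)^h\le K^{2\alpha}$ nodes. □

**Proposition 7.2.** *Fix $\varepsilon\in(0,1)$.*

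(a) *It is NP-hard to distinguish $\sigma(u)\le|\mathcal E|^{-1+\varepsilon}$ from $\sigma(u)=1$, even on acyclic networks. So, unless P = NP, the factor in Proposition 4.1 cannot be replaced by $|\mathcal E|^{1-\varepsilon}$.*

(b) *Let $\mathcal S$ be a set of paths that cannot all be unique shortest paths under one weight system. It is NP-hard to approximate within $|\mathcal S|^{1-\varepsilon}$ the smallest size of a subset with the same property. This holds even when all paths have two links and end at one of three nodes.*

*Proof.* Apply Lemma 7.1 with $\varepsilon/3$, and consider $G_C$.

(a) Let $Z^*$ be the set of all inputs, and put
$$u=(1-1/K)\,u^{Z^*}+(1/K)\,u^{\emptyset}.$$
If $\Phi$ is satisfiable, let $X$ be the set of inputs of a small witness. By (6),
$$\sigma(u)\le|X|/K\le|C|^{-1+2\varepsilon/3}\le|\mathcal E|^{-1+\varepsilon}$$
for large instances.

Suppose $\Phi$ is unsatisfiable and $S(I^1,I^0;u)<1$. All terms at integral coordinates of $u$ must vanish. The fractional coordinates are the pairs $(sg,t_1)$ and $(so,t_1)$ of the input comparators $[g<_1o]$. Call a term *light* if it comes from $(sg,t_1)\in I^1$ or $(so,t_1)\in I^0$. A light term equals $1/K$. Any other fractional term is *heavy* and equals $1-1/K$.

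Let $Z$ be the set of inputs with a light term. Then $|Z|<K$, and all light terms vanish at $u^Z$. If a heavy term is present, there is no light term. In that case $Z=\emptyset$, and the heavy terms also vanish at $u^Z$. Thus $S(I^1,I^0;u^Z)=0$, while $u^Z\in\mathcal U$ by Lemma 5.2. So $(I^1,I^0)$ is not a conflict, which proves $\sigma(u)=1$.

(b) Let $\mathcal S$ be the set of all routes, so $|\mathcal S|=\Theta(|C|)$. By the argument of Lemma 5.1, a witness $P$ gives at most $12|P|+2$ routes that cannot all be unique shortest paths. In particular, $\mathcal S$ itself has this property. If $\Phi$ is satisfiable, some such subset has size $O(|C|^{\varepsilon/3})$.

If $\Phi$ is unsatisfiable, take any subset of fewer than $K$ routes. Let $Z$ be the set of inputs whose comparators contribute to it. Lemma 5.2 realizes the whole subset by unique shortest paths. The ratio between the two cases is $\Omega(|C|^{1-2\varepsilon/3})$, which exceeds $|\mathcal S|^{1-\varepsilon}$ for large instances. □

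## 8 Final remarks

Polynomial-time cut generation enforces all valid inequalities (2) with right-hand side $1/(|\mathcal E|+2)$. On the networks of Section 6, formulations of size at most $2^{|\mathcal E|^c}$ cannot enforce even an exponentially small right-hand side. Thus no formulation of polynomial size removes the weakness of big M on all networks.

The procedure of Section 4 is not exact: it may miss a violated cut when $\sigma(u)\ge1/(|\mathcal E|+2)$. Proposition 7.2 shows that a nearly linear loss is unavoidable for cuts of the form (2), unless P = NP. We have not tested the procedure numerically, and its linear programs are large. The constant $c$ has not been optimized, and Proposition 6.3 does not cover formulations that use capacities or demands to exclude admissible routings.

It remains open whether a polynomial-time algorithm that may use other valid inequalities can separate every point with $\sigma(u)<1$.
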